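\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\that}{\widehat{\theta}}
\newcommand{\jhat}{\widehat{\jmath}}

\title{Tight bounds on the sample complexity of Lasso regression\\ with limited attribute observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For least-squares regression over the $\ell_1$ ball, with only $k$ of the $d$ attributes of each training example observed, the known upper and lower bounds on sample complexity are a factor of $1/\eps$ apart. Hazan and Koren asked for this gap to be closed. We show that the number of examples needed to reach excess risk $\eps$ is of order $\frac dk\,(\sigma^2+\frac1k+\eps)/\eps^2$, where $\sigma^2$ bounds the optimal risk. This estimate is sharp up to universal constants for $2\le k\lesssim d/\log d$, however small $\eps$ may be. We also find the sharp rate for well-conditioned attributes, and show that withholding a single attribute already rules out the fast rate of fully observed regression.
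\end{abstract}

\section{Introduction}

In many prediction problems, each attribute of an example has to be measured separately, and only a few measurements can be made on any one example. A patient in a medical study, for instance, may agree to a handful of tests out of the many available. The learner chooses which attributes to measure, and must still produce a predictor that is accurate on complete examples. Models of this kind go back to Ben-David and Dichterman~\cite{BD}. The basic question is how many additional examples are needed to make up for the attributes that are not seen.

For linear regression, this question was taken up by Cesa-Bianchi, Shalev-Shwartz and Shamir~\cite{CSS}. They considered the Lasso setting, in which the attributes are bounded and the competing weight vectors lie in an $\ell_1$ ball. With $k$ out of $d$ attributes per example, they proved that $\widetilde O(d^2/(k\eps^2))$ examples suffice for excess risk $\eps$, and that $\Omega(d/(k\eps))$ are necessary. Hazan and Koren~\cite{HK} lowered the upper bound to $O(d\log d/(k\eps^2))$. They obtained matching bounds for ridge regression in high dimensions, and left the factor of $1/\eps$ for the Lasso as an open question~\cite[Section~6]{HK}. Later work has given distribution-dependent improvements~\cite{KS} and limits on the precision attainable with other losses~\cite{BHK}. There are also minimax bounds for covariates that are missing at random~\cite{LW,WWBS}, which do not apply to a learner that chooses what to observe. As far as we know, the gap has remained open.

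The curvature of the squared loss is what makes the question delicate. A correlation between an attribute and the label is hard to detect when the attribute has large variance, but that same variance makes the correlation less useful for prediction. With full observation, this effect is strong enough that $O(d/\eps)$ examples always suffice~\cite{Lecue}. One might therefore expect a $1/\eps$ rate under limited observation too, at least once $\eps$ is small.

In this paper, we determine the sample complexity, and find that this expectation is false. First, we prove a lower bound of order $d/(k\eps^2)$ at every accuracy below a constant, and we remove the logarithmic factor from the upper bound for $k\le d/\log d$. Second, we find the dependence on the optimal risk: the unseen attributes act as label noise of variance $1/k$, so that even noiseless problems have a $1/\eps^2$ rate. Third, we show that a lower bound on the covariance restores a $1/\eps$ rate, and we identify its price. The main tool is a bounded random vector that lies in a subspace of half the ambient dimension, and yet carries only $O(k)$ Fisher information in any $k$ adaptively chosen coordinates. Adding this vector to the attributes hides correlations from the learner, while adding no curvature in the directions that matter.

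Section~\ref{sec:setup} describes the observation model. Section~\ref{sec:results} states the results and discusses what they imply. Section~\ref{sec:proofs} proves the lower bounds. The construction of the random vector and the analysis of the algorithms are given in the appendices.

\paragraph{Notation:} The letters $c$ and $C$ stand for positive universal constants, whose values may change between occurrences. For a vector $x$ and an index set $S$, we write $x_S$ for the restriction of $x$ to $S$. The lower bounds make repeated use of the probability density $\rho(t)\propto(1-t^2)_+^6$ on $\R$. It is twice continuously differentiable, has variance $1/15$, and has finite Fisher information $J_0:=\int(\rho')^2/\rho$. On $(-1,1)$, the convex function $V:=-\log\rho$ satisfies
\begin{equation}\label{eq:V}
V'(t)=\frac{12t}{1-t^2},\qquad V''(t)=\frac{12(1+t^2)}{(1-t^2)^2}\le 12+\frac{V'(t)^2}{4}.
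\end{equation}

\section{Background and problem formulation}\label{sec:setup}

\subsection{Regression with limited observation}

Let $P$ be a distribution over pairs $(x,y)\in[-1,1]^d\times[-1,1]$. The risk of a predictor $h:[-1,1]^d\to\R$ is $R(h):=\E(h(x)-y)^2$. We write $R(w)$ for the risk of $x\mapsto\ip wx$, and compare against
\[
R^*:=\min_{\|w\|_1\le1}R(w).
\]
The setting $\|w\|_1\le B$, $|y|\le B$ reduces to this one by rescaling.

A \emph{learner} is presented with $T$ independent examples from $P$, one after another. For each example it sees the label, and then reads at most $k$ attributes. It chooses these one at a time, using its own randomness and everything it has seen so far. At the end it returns a predictor $h$, which need not be linear. Our lower bounds hold for all such learners. Our algorithms use much less freedom: they choose the $k$ attributes before seeing any part of the example, and they return a vector in the $\ell_1$ ball.

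\subsection{Distribution classes and sample complexity}

\begin{definition}
For $\sigma,\lambda\in[0,1]$, the class $\mathcal P(\sigma,\lambda)$ consists of the distributions with $R^*\le\sigma^2$ and $\E[xx^\top]\succeq\lambda I_d$. The sample complexity $T^*(\eps;\sigma,\lambda)$ is the least $T$ for which some learner guarantees $\E R(h)-R^*\le\eps$ for every $P\in\mathcal P(\sigma,\lambda)$.
\end{definition}

The dependence on $d$ and $k$ is left implicit. Since $R(0)\le1$, the class $\mathcal P(1,0)$ contains every distribution, and the question of Hazan and Koren concerns $T^*(\eps;1,0)$. At the other extreme, in $\mathcal P(0,0)$ the label is an exact linear function of the attributes. Note that $T^*$ is non-increasing in $\eps$ and $\lambda$, and non-decreasing in $\sigma$.

\section{Main results and their consequences}\label{sec:results}

\subsection{Sample complexity for arbitrary attributes}

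\begin{theorem}\label{thm:main}
There are universal constants $c,C>0$ such that the following hold for all $\sigma\in[0,1]$ and $\eps\in(0,c]$.
\begin{itemize}
\item[(a)] For $1\le k\le cd$,
\[
T^*(\eps;\sigma,0)\ \ge\ c\,\frac dk\cdot\frac{\sigma^2+1/k+\eps}{\eps^2}.
\]
\item[(b)] For $2\le k\le d$,
\[
T^*(\eps;\sigma,0)\ \le\ C\Big(\frac dk+\log d\Big)\frac{\sigma^2+1/k+\eps}{\eps^2}.
\]
\end{itemize}
\end{theorem}

\paragraph{Remarks:} Where both bounds apply, they agree up to a constant if $k\le d/\log d$, and up to a factor of $\log d$ otherwise.
\begin{enumerate}
\item[(a)] With $\sigma=1$ and $2\le k\le cd/\log d$, the sample complexity is $\Theta(d/(k\eps^2))$. This answers the question of Hazan and Koren. It raises the lower bound of~\cite{CSS} by a factor of $1/\eps$, and lowers the upper bound of~\cite{HK} by a factor of $\log d$.

\item[(b)] With full observation, the rate changes from $1/\eps^2$ to $d/\eps$ at about $\eps=1/d$~\cite{Tsybakov,Lecue}. There is no such change here. For $\eps\ll1/d$, having $d/k$ times as many examples does not compensate for seeing a fraction $k/d$ of each one.

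\item[(c)] With full observation, noiseless problems need only $O(\log d/\eps)$ examples~\cite{SST}. Here they need $\Omega\big(\frac{d}{k\eps}+\frac{d}{k^2\eps^2}\big)$. Thus the absence of noise gives its full benefit only when $k\gtrsim1/\eps$. For constant $k$, noiseless problems are as hard as arbitrary ones.

\item[(d)] For $\eps\le c/d$, the bound in part (a) of the theorem also holds for ridge regression, where $\|x\|_2\le1$ and $\|w\|_2\le1$; see Section~\ref{sec:pf2}. This complements the high-dimensional lower bound for ridge regression in~\cite{HK}.
\end{enumerate}

\subsection{Sample complexity for well-conditioned attributes}

When $\lambda>0$ the risk is strongly convex, and a faster rate becomes available at accuracies below $\lambda/d$.

\begin{theorem}\label{thm:cond}
There are universal constants $c,C>0$ such that the following hold for all $\sigma\in[0,1]$, $\lambda\in(0,1/15]$ and $0<\eps\le c\lambda/d$.
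\begin{itemize}
\item[(a)] For $1\le k\le cd$,
\[
T^*(\eps;\sigma,\lambda)\ \ge\ c\,\frac dk\cdot\frac{d\,(\sigma^2+1/k)}{\lambda\eps}.
\]
\item[(b)] For $2\le k\le d$,
\[
T^*(\eps;\sigma,\lambda)\ \le\ C\Big(\frac dk+\log d\Big)\frac{d\,(\sigma^2+1/k)}{\lambda\eps}.
\]
\end{itemize}
\end{theorem}

The classical rate for fully observed regression with independent noise is $d\sigma^2/\eps$. In comparison, limited observation has three separate costs: the factor $d/k$, the added variance $1/k$, and the factor $1/\lambda$.

\subsection{Sample complexity with one attribute withheld}

The loss of the fast rate is not confined to small $k$.

\begin{theorem}\label{thm:one}
For every $d\ge2$, $1\le k\le d-1$ and $\sigma\in(0,1]$, we have
\[
\liminf_{\eps\to0}\ \eps^2\,T^*(\eps;\sigma,0)>0.
\]
\end{theorem}

Together with Theorem~\ref{thm:main}(b), this shows that for fixed $d$ and $\sigma>0$, the sample complexity grows as $1/\eps^2$ for every $k$ from $2$ to $d-1$. For $k=d$ it is $O(1/\eps)$.

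\section{Proofs of results}\label{sec:proofs}

Section~\ref{sec:basic} develops the tools for the lower bounds, and Sections~\ref{sec:pf1} to~\ref{sec:pf3} apply them. The upper bounds are proved in Appendix~\ref{app:upper}.

\subsection{Framework and basic results}\label{sec:basic}

We first turn a learner into an estimator of $\theta$ in the linear model
\begin{equation}\label{eq:model}
y=\ip\theta x+Z,\qquad x\in[-1,1]^n,\qquad\|\theta\|_1\le\tfrac12,
\end{equation}
where $x$ and $Z$ are independent and have known laws. An \emph{estimator} has the same access to examples as a learner. We then give two laws for $x$ under which estimation is hard. The first is suited to $\eps\gtrsim1/d$, and the second to $\eps\lesssim1/d$.

\subsubsection{Unseen attributes act as noise}

Say that $Z$ is \emph{$J$-regular} if it has a $C^2$ density $p$ that is positive exactly on a bounded open interval, and
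\[
\E\Big(\frac{p'(Z)}{p(Z)}\Big)^2\le J,\qquad \E\Big(\frac{p''(Z)}{p(Z)}\Big)^2\le J^2 .
\]
It is known that randomly missing covariates inflate the effective noise~\cite{LW,WWBS}. Case (ii) below shows that a learner cannot escape this effect by choosing what to read.

\begin{lemma}\label{lem:reduce}
Suppose that either
\[
\text{(i) }\ \sigma>0,\ n\le d,\ J=16J_0/\sigma^2,\qquad\text{or}\qquad\text{(ii) }\ n\le d-3k,\ J=36kJ_0 .
\]
Then there is a $J$-regular variable $Z$ with the following property. If $x$ is centered with covariance at least $\lambda I_n$, where $0<\lambda\le1/15$, and if $T\ge T^*(\eps;\sigma,\lambda)$, then some estimator based on $T$ examples from model~\eqref{eq:model} satisfies $\lambda\,\E\|\that-\theta\|_2^2\le\eps$ for every $\theta$.
\end{lemma}

\begin{proof}
Extend $x$ to $\bar x=(x,z_1,\dots,z_{d-n})$, where the $z_l$ are independent with density $\rho$. Then $\E[\bar x\bar x^\top]\succeq\lambda I_d$.

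In case (i), let $Z=\sigma(\xi+\xi')/4$ for two further independent draws $\xi,\xi'$ from $\rho$, and keep the label $y$. The resulting distribution belongs to $\mathcal P(\sigma,\lambda)$, and an estimator can simulate it by drawing the $z_l$ itself.

In case (ii), use the label
\[
\bar y=\ip\theta x+\frac1{6k}\sum_{l=1}^{3k}z_l .
\]
This is a linear function of $\bar x$ with weights of $\ell_1$ norm at most one, so the distribution belongs to $\mathcal P(0,\lambda)$. Let $Z$ be $1/(6k)$ times a sum of $2k$ independent draws from $\rho$. Given an example from model~\eqref{eq:model}, the estimator draws $z_1',\dots,z_k'$ from $\rho$ and reports the label $y+\sum_{i\le k}z_i'/(6k)$. It answers the $i$-th distinct request among $z_1,\dots,z_{3k}$ with $z_i'$, and requests for any other $z_l$ with fresh draws. Given $x$ and their sum, the variables $z_1,\dots,z_{3k}$ are exchangeable. The values found at adaptively chosen distinct positions are therefore distributed as $z_1,z_2,\dots$, and the simulation is exact.

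In both cases, the conditional mean of the label is $\ip{w^*}{\bar x}$, where $\|w^*\|_1\le1$ and the first $n$ entries of $w^*$ form $\theta$. Run a learner with excess risk $\eps$, and let $\ip{\widehat w}{\bar x}$ be the $L^2$ projection of its output $h$ onto linear functions, under the known law of $\bar x$. Then
\[
R(h)-R^*=\E\big(h(\bar x)-\ip{w^*}{\bar x}\big)^2\ge\lambda\|\widehat w-w^*\|_2^2,
\]
so the first $n$ entries of $\widehat w$ form the required estimator.

It remains to check regularity. The score $p'/p$ of a sum of independent variables is the conditional expectation, given the sum, of the score of any one summand. By averaging over the summands, a sum of $k$ draws from $\rho$ has Fisher information at most $J_0/k$. In both cases, then, $Z=A+A'$, where $A,A'$ are independent with a common score $s$ and $\E s(A)^2\le J$. Differentiating the convolution gives $(p'/p)(Z)=\E[s(A)\mid Z]$ and $(p''/p)(Z)=\E[s(A)s(A')\mid Z]$. Both bounds now follow from Jensen's inequality.
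\end{proof}

From now on we write $v:=\sigma^2+1/k$. When $n\le d-3k$, the better of the two cases gives
\begin{equation}\label{eq:J}
J\le72J_0/v.
\end{equation}

\subsubsection{Locating biased coins}

Our first construction shows that an accurate solution must identify biased coins, only some of which are revealed in each round. Agarwal et al.~\cite{ABRW} use a reduction of this kind for stochastic convex optimization. Since here the learner selects the coins, we combine it with the comparison to a null model that is used in lower bounds for bandits~\cite{ACFS}.

\begin{lemma}\label{lem:coins}
Let $n=sg$ with integers $s\ge1$ and $g\ge2$. Let $x$ be uniform on $\{-1,1\}^n$, and let $Z$ be $J$-regular. If $T\le ns^2/(6000\,kJ)$, then every estimator has $\E\|\that-\theta\|_2^2\ge1/(32s)$ for some $\theta$ with $\|\theta\|_1\le1/2$.
\end{lemma}

\begin{proof}
Split the attributes into $s$ groups of size $g$. In each group $a$, choose a position $j_a$ uniformly and independently. Let $\theta$ equal $\delta:=1/(2s)$ at these positions and zero elsewhere. Let $\jhat_a$ be the position of the largest entry of $\that$ in group $a$. If $\jhat_a\ne j_a$, then this group contributes at least $\delta^2/2$ to $\|\that-\theta\|_2^2$. It therefore suffices to prove that
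\begin{equation}\label{eq:goal}
\frac1s\sum_{a=1}^s\P[\jhat_a=j_a]\le\frac34 .
\end{equation}

For example $t$, set $r_{t,a}:=Z_t+\delta x_{t,j_a}$. Then $\E[x_{t,j_a}\mid r_{t,a}]=\psi(r_{t,a})$, where
\[
\psi(r):=\frac{p(r-\delta)-p(r+\delta)}{p(r-\delta)+p(r+\delta)} .
\]
The density of $r_{t,a}$ is half the denominator. Consequently,
\[
\E\psi(r_{t,a})^2\le\int\Big(\sqrt{p(r-\delta)}-\sqrt{p(r+\delta)}\Big)^2dr\le4\delta^2\int\big((\sqrt p\,)'\big)^2\le\delta^2J .
\]
We may assume that no attribute of an example is requested twice. Charge $\psi(r_{t,a})^2$ for each request in group $a$ of example $t$, and let $W_a$ be the total charge to group $a$. One example is charged at most $k[\psi(Z_t+\delta)^2+\psi(Z_t-\delta)^2]$, which has mean at most $2k\delta^2J$. With $B:=g/1000$, Markov's inequality gives
\begin{equation}\label{eq:markov}
\frac1s\sum_{a=1}^s\P[W_a>B]\le\frac{2kT\delta^2J}{sB}=\frac{500\,kTJ}{ns^2}\le0.09 .
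\end{equation}

Now fix $a$. Condition on the other positions, all attributes outside group $a$, the variables $r_{t,a}$, and the randomness of the estimator. This information is independent of $j_a$, and it determines the labels and the numbers $\psi_t:=\psi(r_{t,a})$. Given also that $j_a=j$, the attributes in group $a$ are independent signs. All of them are fair, except that $x_{t,j}$ has mean $\psi_t$. Call this law $\P_j$, and let $\P_0$ be the law under which all the signs are fair.

Let $A_j$ be the event that one of the following happens:
\begin{itemize}
\item the accumulated charge to position $j$ never exceeds $1/100$, and $\jhat_a=j$;
\item some request takes the charge to position $j$ above $1/100$, while leaving the charge to the group at most $B$.
\end{itemize}
Then $A_j$ contains $\{\jhat_a=j,\ W_a\le B\}$, and at most $1+100B$ of the events $A_j$ occur in any one run.

Stop the run just before answering a request that takes the charge to $j$ above $1/100$. The stopped run determines whether $A_j$ occurs. Its likelihood ratio between $\P_j$ and $\P_0$ is $\Lambda=\prod(1+\psi_tx_{t,j})$, where the product is over the answered requests for $j$. Under $\P_0$, the process $\Lambda^2/\prod(1+\psi_t^2)$ is a martingale, so that $\E_0\Lambda^2\le e^{1/100}$. Hence
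\[
\P_j[A_j]\le\P_0[A_j]+\tfrac12\sqrt{e^{1/100}-1}\le\P_0[A_j]+0.06 .
\]
Averaging over $j$ gives $\P[\jhat_a=j_a,\ W_a\le B]\le(1+100B)/g+0.06\le0.66$. Together with~\eqref{eq:markov}, this proves~\eqref{eq:goal}.
\end{proof}

\subsubsection{Masking the attributes}

Lemma~\ref{lem:coins} needs about $1/\eps$ groups, so it gives no further growth once $\eps\ll1/d$. To go further, we add a random vector to the attributes that cancels in $\ip\theta x$, but that cannot be removed using $k$ coordinates.

\begin{definition}
An \emph{$(m,I)$-mask} is a centered random vector $u\in[-1,1]^n$ with the following properties.
\begin{itemize}
\item[(a)] It is almost surely orthogonal to a fixed subspace $E$ of dimension $m$.
\item[(b)] For each set $S$ of size $k$, the vector $u_S$ has a $C^2$ density $p_S$ on $\R^S$.
\item[(c)] Whenever $S$ is formed by reading $k$ distinct coordinates of $u$ one at a time, each chosen in light of the previous values, we have $\E\|\nabla\log p_S(u_S)\|_2^2\le I$.
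\end{itemize}
\end{definition}

Independent coordinates with density $\rho$ give $m=0$ and $I=J_0k$. The next lemma, proved in Appendix~\ref{app:mask}, shows that $n/2$ linear constraints can be imposed at the cost of a constant factor in $I$.

\begin{lemma}\label{lem:mask}
If $1\le k\le cn$, then there is an $(\lfloor n/2\rfloor,Ck)$-mask in $\R^n$.
\end{lemma}

\subsubsection{Lower bounds on estimation behind a mask}

We now bound the trace of the Fisher information and apply the van Trees inequality~\cite{GL}, as Barnes et al.~\cite{BHO} do under communication constraints.

\begin{lemma}\label{lem:vt}
Let $u$ be an $(m,I)$-mask with $m\ge1$, let $\zeta$ be independent of $u$ and uniform on $[-1,1]^n$, and let $x=(u+\tau\zeta)/2$ with $\tau\in(0,1]$. If $Z$ is $J$-regular, then for every estimator there is a vector $\theta$ with $\|\theta\|_2\le1/(2\sqrt n)$ such that
\[
\E\|\that-\theta\|_2^2\ \ge\ \frac{m^2}{4J_0nm^2+T\tau^4(IJ+J^2/n)} .
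\]
\end{lemma}

\begin{proof}
We may fix the randomness of the estimator, since we will bound its average error under a prior. We may also assume that it reads exactly $k$ distinct attributes per example. For $\theta\in E$, the label is
\[
y=\tfrac\tau2\ip\theta\zeta+Z .
\]
We use this formula to define the model for all $\theta\in\R^n$, which lets us differentiate in each coordinate.

Consider one example, conditionally on the earlier ones. The estimator observes $y$ and the list $a\in\R^k$ of the values of $2x$ that it reads. These determine the ordered set $S=S(y,a)$, and their joint density is
\[
f_\theta(y,a)=\E_\zeta\Big[p_S(a-\tau\zeta_S)\;p\big(y-\tfrac\tau2\ip\theta\zeta\big)\Big].
\]
Differentiate in $\theta_i$, and then apply the identity $\E[\zeta_iG(\zeta)]=\frac12\E[(1-\zeta_i^2)\,\partial_iG(\zeta)]$. With the same arguments as above, and with $\partial_ip_S:=0$ for $i\notin S$, we obtain
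\[
\frac{\partial f_\theta}{\partial\theta_i}=-\frac\tau2\,\E_\zeta[\zeta_i\,p_S\,p']
=\frac{\tau^2}4\,\E_\zeta\Big[(1-\zeta_i^2)\Big(\partial_ip_S\cdot p'+\frac{\theta_i}2\,p_S\cdot p''\Big)\Big].
\]
The last integrand vanishes wherever $p_S\,p$ does. Dividing by $f_\theta$ therefore gives
\[
\frac{\partial\log f_\theta}{\partial\theta_i}=\frac{\tau^2}4\,\E\Big[(1-\zeta_i^2)\Big(\partial_i\log p_S(u_S)\,\frac{p'(Z)}{p(Z)}+\frac{\theta_i}2\,\frac{p''(Z)}{p(Z)}\Big)\ \Big|\ y,a\Big].
\]
Given $(\zeta,Z)$, the set $S$ is formed by reading coordinates of $u$ one at a time, so property (c) of the mask applies. For $\|\theta\|_2\le1/(2\sqrt n)$, Jensen's inequality yields
\[
\E\|\nabla_\theta\log f_\theta\|_2^2\le\tau^4(IJ+J^2/n).
\]
Since $f_\theta$ integrates to one for every $\theta$, the scores of successive examples are martingale differences. The density $F_\theta$ of the whole transcript thus satisfies $\E\|\nabla_\theta\log F_\theta\|_2^2\le T\tau^4(IJ+J^2/n)$.

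Now let $\alpha\in\R^m$ be the coordinates of $\theta\in E$ in an orthonormal basis. Draw them independently from $\rho$, rescaled to $[-\omega,\omega]$ with $\omega=1/(2\sqrt{nm})$. Then $\|\theta\|_2\le1/(2\sqrt n)$, and the prior density $\pi$ satisfies $\E\|\nabla\log\pi\|_2^2=mJ_0/\omega^2=4J_0nm^2$. Let $\widehat\alpha$ be the coordinates of the projection of $\that$ onto the support of the prior. Integration by parts in $\alpha$ gives
\[
\E\ip{\widehat\alpha-\alpha}{\nabla_\alpha\log(\pi F_\theta)}=m .
\]
The score of $F_\theta$ has mean zero given $\alpha$, so the second moments of the two scores add. The claim follows from the Cauchy--Schwarz inequality.
\end{proof}

In this construction, $\|\theta\|_1\le1/2$ and the covariance of $x$ is at least $(\tau^2/12)I_n$. Given $\lambda\le1/15$, we set $\tau^2=15\lambda$ and combine Lemmas~\ref{lem:reduce} and~\ref{lem:vt}. For $T\ge T^*(\eps;\sigma,\lambda)$, this gives
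\[
4J_0nm^2+225\lambda^2T(IJ+J^2/n)\ge\lambda m^2/\eps .
\]
Thus, whenever an $(m,I)$-mask exists and $n,J$ are as in Lemma~\ref{lem:reduce},
\begin{equation}\label{eq:master}
T^*(\eps;\sigma,\lambda)\ \ge\ \frac{m^2}{450\,\lambda\eps\,(IJ+J^2/n)}\qquad\text{for }\lambda\le\frac1{15}\text{ and }\eps\le\frac{\lambda}{8J_0n}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}(a)}\label{sec:pf1}

Let $n_0:=d-3k$. For a small enough constant $c$, we have $n_0\ge d/2\ge2$, and Lemma~\ref{lem:mask} applies in dimension $n_0$. It suffices to prove the two bounds $T^*\ge c\,dv/(k\eps^2)$ and $T^*\ge c\,d/(k\eps)$ separately.

\paragraph{The first bound, for large $\eps$:} Suppose that $1/(250n_0)\le\eps\le1/500$. Set $s=\lfloor1/(500\eps)\rfloor$, $g=\lfloor n_0/s\rfloor\ge2$ and $n=sg\ge n_0/2$. We apply Lemma~\ref{lem:reduce} with $\lambda=1/15$, together with Lemma~\ref{lem:coins}. Since $\lambda/(32s)>\eps$, we conclude using~\eqref{eq:J} that
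\[
T^*(\eps;\sigma,0)\ge T^*(\eps;\sigma,\tfrac1{15})>\frac{ns^2}{6000\,kJ}\ge c\,\frac{dv}{k\eps^2}.
\]

\paragraph{The first bound, for small $\eps$:} Take $n=n_0$ and the mask of Lemma~\ref{lem:mask}, so that $m\ge cd$ and $I\le Ck$. By~\eqref{eq:J} we have $J\le C/v\le Ck$, and hence $IJ+J^2/n\le Ck/v$. The bound~\eqref{eq:master} becomes
\begin{equation}\label{eq:cond}
T^*(\eps;\sigma,\lambda)\ge c\,\frac{d^2v}{k\lambda\eps}\qquad\text{for }\lambda\le\frac1{15}\text{ and }\eps\le\frac\lambda{8J_0d}.
\end{equation}
If $\eps\le1/(120J_0d)$, then the choice $\lambda=8J_0d\eps$ gives $T^*(\eps;\sigma,0)\ge c\,dv/(k\eps^2)$. Any value of $\eps$ between the two ranges is within a constant factor of $1/(250n_0)$, and is covered by the monotonicity of $T^*$.

\paragraph{The second bound:} Let $\beta=5\eps$, and choose $j$ uniformly from $\{1,\dots,d\}$. With probability $1-\beta$, an example is $(0,0)$. Otherwise $x$ is uniform on $\{-1,1\}^d$ and $y=x_j$. This distribution has $R^*=0$. Let $\widehat w$ be the coefficient vector of the projection of the output $h$ onto linear functions on $\{-1,1\}^d$, and let $\jhat$ index its largest entry. Then $R(h)\ge\beta\|\widehat w-e_j\|_2^2$, which is at least $\beta/2$ if $\jhat\ne j$.

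Consider the null model in which the label of each nonzero example is an independent fair sign. The runs under the two models can be coupled so that they agree until attribute $j$ of a nonzero example is requested. The null run is independent of $j$, and makes at most $k\beta T$ requests on nonzero examples in expectation. Therefore $\P[\jhat=j]\le(1+k\beta T)/d$. If $T\le d/(4k\beta)$, this probability is at most $1/2$, and the expected excess risk is at least $\beta/4>\eps$. Hence $T^*(\eps;\sigma,0)>d/(20k\eps)$. \qed

\subsection{Proof of Theorem~\ref{thm:cond}(a)}\label{sec:pf2}

The claim is inequality~\eqref{eq:cond}. \qed

\medskip
The same instances justify Remark (d). They have $n=d-3k$ masked attributes and $3k$ padding attributes. Divide the former by $\sqrt{2n}$ and the latter by $\sqrt{6k}$, so that the attribute vector has Euclidean norm at most one. The squared Euclidean norm of the optimal weight vector is then at most $2n\|\theta\|_2^2+3k\cdot6k/(6k)^2\le1$. Rescaling changes neither the information available to the learner nor the excess risk.

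\subsection{Proof of Theorem~\ref{thm:one}}\label{sec:pf3}

It is enough to treat $k=d-1$. Let $n=d$, and let $u$ have density proportional to $\prod_i\rho(u_i)$ on the hyperplane $\sum_iu_i=0$. For $|S|=d-1$, the density
\[
p_S(a)\propto\rho\Big(\sum_{i\in S}a_i\Big)\prod_{i\in S}\rho(a_i)
\]
is $C^2$ with compact support, and $\|\nabla p_S\|_2^2/p_S$ is bounded. Thus $u$ is a $(1,I)$-mask with $I=\sum_S\int\|\nabla p_S\|_2^2/p_S<\infty$. For all small enough $\eps$, we may apply~\eqref{eq:master} with case (i) of Lemma~\ref{lem:reduce} and $\lambda=8J_0d\eps$. This bounds $\eps^2T^*(\eps;\sigma,0)$ from below by a positive number depending only on $d$ and $\sigma$. \qed

\section{Discussion}

We have found the sample complexity of Lasso regression with $k$ observed attributes, up to universal constants, for $2\le k\le cd/\log d$. Two different mechanisms lead to the same rate. At accuracies above $1/d$, the learner must search for many weakly correlated attributes. At accuracies below $1/d$, it must resolve directions of small variance that no $k$ attributes can isolate. The second mechanism disappears under full observation, which explains why fast rates hold there and fail here.

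Our bounds are not sharp for large $k$. For $d/\log d<k\le cd$ they differ by up to a logarithmic factor. For $cd<k<d$ and $\sigma>0$, we have determined the exponent of $\eps$, but not the dependence on the number of withheld attributes. Settling this would call for the best trade-off between the parameters $m$ and $I$ of a mask, and for algorithms that impute the few missing values from the rest.

\appendix

\section{Proof of Lemma~\ref{lem:mask}}\label{app:mask}

We use three classical results.
\begin{itemize}
\item \emph{Kashin's theorem}~\cite{Kashin}. There is a universal $K\ge1$ such that every $\R^n$ has a subspace $E$ of dimension $\lfloor n/2\rfloor$ on which $\|e\|_2\le K\|e\|_1/\sqrt n$.
\item \emph{Pr\'ekopa's theorem} (see~\cite{BL}). Every marginal of a log-concave function is log-concave.
\item \emph{The Brascamp--Lieb inequality}~\cite{BL,BoL}. Let $e^{-W}$ be a probability density on an open convex subset of a Euclidean space, with $W\in C^2$ and $\nabla^2W\succ0$. Every $C^1$ function $f$ of finite variance satisfies $\operatorname{Var}f\le\E\ip{\nabla f}{(\nabla^2W)^{-1}\nabla f}$.
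\end{itemize}
Let $E$ be Kashin's subspace and $F:=E^\perp$. The mask $u$ is the random vector whose density, with respect to Lebesgue measure on $F$, is proportional to $\prod_{i=1}^n\rho(u_i)$. It is symmetric, lies in $[-1,1]^n$ and is orthogonal to $E$. Set $\ell:=n/(4K^2)$, and assume that $k\le\ell/4$.

\paragraph{Extending a vector into $F$:} We first derive a bounded extension property, of the kind that underlies Kashin representations~\cite{LV}:
\begin{equation}\label{eq:ext}
\text{if }|S|\le\ell\text{ and }a\in\R^S,\text{ then some }h\in F\text{ has }h_S=a\text{ and }\|h_{S^c}\|_\infty\le\frac{2K\|a\|_2}{\sqrt n}.
\end{equation}
For $e\in E$ we have $\|e_S\|_1\le\sqrt\ell\,\|e\|_2\le\|e\|_1/2$, and therefore $\|e\|_2\le2K\|e_{S^c}\|_1/\sqrt n$. It follows that $e_{S^c}\mapsto-\ip a{e_S}$ is a well-defined linear functional on $\{e_{S^c}:e\in E\}$, of norm at most $2K\|a\|_2/\sqrt n$ with respect to $\|\cdot\|_1$. By the Hahn--Banach theorem, it is represented by a vector $h_{S^c}$ obeying the stated bound. With $h_S=a$, the vector $h$ is orthogonal to $E$.

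\paragraph{The marginal densities:} Fix a set $S$ of size $k$, and let $F_0:=\{w\in F:w_S=0\}$. Then $u_S$ has density
\[
p_S(a)\propto\phi_S(a)\prod_{i\in S}\rho(a_i),\qquad\phi_S(a):=\int_{F_0}\prod_{j\notin S}\rho(h_j+w_j)\,dw,
\]
where $h$ is any vector in $F$ with $h_S=a$. The integral does not depend on the choice of $h$. Taking $h$ linear in $a$ shows that $\phi_S$ is $C^2$, even and log-concave. In particular, property (b) holds.

For $a\in[-1,1]^S$, property~\eqref{eq:ext} lets us take $\|h_{S^c}\|_\infty\le2K\sqrt{k/n}\le1/2$, so that $\phi_S(a)>0$. Define $U_S:=-\log\phi_S$ on this cube. The main step is to show that
\begin{equation}\label{eq:hess}
0\preceq\nabla^2U_S(a)\preceq CI_k\qquad\text{for every }a\in[-1,1]^S .
\end{equation}
We need this for all $a$, and not just on average, because an adaptive reader can steer towards unusual values.

\paragraph{Most coordinates stay away from the boundary:} Fix $a\in[-1,1]^S$ and an extension $h$ with $\|h_{S^c}\|_\infty\le1/2$. Let $\E_a$ denote expectation over $u=h+w$, where $w\in F_0$ has density proportional to $G(w):=\prod_{j\notin S}\rho(h_j+w_j)$. Since $\rho$ vanishes to sixth order at $\pm1$, all expectations below are finite. The divergence of the vector field $wG(w)$ integrates to zero over $F_0$, which gives
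\[
\sum_{j\notin S}\E_a\big[V'(u_j)(u_j-h_j)\big]=\dim F_0\le n .
\]
If $|t|\ge3/4$, then $V'(t)(t-h_j)\ge|V'(t)|/4$. If $|t|<3/4$, then $|V'(t)|\le21$ and $V'(t)(t-h_j)\ge-|V'(t)|/2$. In either case $V'(t)(t-h_j)\ge|V'(t)|/4-16$, and so
\[
\sum_{j\notin S}\E_a|V'(u_j)|\le68n .
\]
Consequently, the set $D:=\{j\notin S:\E_a|V'(u_j)|>544K^2\}$ has at most $\ell/2$ elements.

Next, the Hessian of $-\log G$ is the quadratic form $w\mapsto\sum_{i\notin S}V''(u_i)w_i^2$ on $F_0$. It is positive definite, and is at least $V''(u_j)w_j^2$ for each $j\notin S$. The function $V'(u_j)$ has differential $w\mapsto V''(u_j)w_j$, so the Brascamp--Lieb inequality gives $\operatorname{Var}_aV'(u_j)\le\E_aV''(u_j)$. Combining this with~\eqref{eq:V}, we find that
\[
\E_aV''(u_j)\le12+\tfrac14\E_aV''(u_j)+\tfrac14\big(\E_aV'(u_j)\big)^2 .
\]
Hence $\E_aV''(u_j)\le C$ for all $j\notin S\cup D$.

\paragraph{Bounding the Hessian:} Let $b\in\R^S$ be a unit vector. Since $|S\cup D|\le\ell$, property~\eqref{eq:ext} provides a vector $g\in F$ with $g_S=b$, $g_D=0$, and all other entries at most $2K/\sqrt n$ in magnitude. We use $h+tg$ as the extension of $a+tb$ and differentiate twice at $t=0$. This gives
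\[
b^\top\nabla^2U_S(a)\,b=\sum_{j\notin S}g_j^2\,\E_aV''(u_j)-\operatorname{Var}_a\Big(\sum_{j\notin S}g_jV'(u_j)\Big)\le C .
\]
As $U_S$ is convex, this proves~\eqref{eq:hess}. As $U_S$ is even, we also have $\nabla U_S(0)=0$. Therefore, throughout the cube,
\begin{equation}\label{eq:U}
\|\nabla U_S\|_2^2\le Ck\qquad\text{and}\qquad\operatorname{tr}\nabla^2U_S\le Ck .
\end{equation}

\paragraph{Adaptive selection:} Consider a rule that reads $k$ distinct coordinates one at a time. By conditioning, we may take it to be deterministic, so that the list $a\in\R^k$ of values read determines the ordered set $S(a)$. Let $I_0:=\E\|\nabla\log p_S(u_S)\|_2^2$ under this rule. It is finite, because there are finitely many sets $S$ and each function $\|\nabla p_S\|_2^2/p_S$ is bounded.

If the rule is run on $u+z$ for a fixed $z\in\R^n$, then the list has density $a\mapsto p_{S(a)}(a-z_{S(a)})$. This integrates to one for every $z$. Taking the Laplacian in $z$ at $z=0$ gives $\int\operatorname{tr}\nabla^2p_{S(a)}(a)\,da=0$. The integrand vanishes wherever $p_{S(a)}(a)$ does, so this identity can be written as
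\[
I_0=-\E\operatorname{tr}\nabla^2\log p_S(u_S)=\E\Big[\sum_{i\in S}V''(u_i)+\operatorname{tr}\nabla^2U_S(u_S)\Big].
\]
Moreover, $(V'(u_i))_{i\in S}=-\nabla\log p_S(u_S)-\nabla U_S(u_S)$. From~\eqref{eq:V} and~\eqref{eq:U}, we conclude that
\[
I_0\le Ck+\frac14\,\E\sum_{i\in S}V'(u_i)^2\le Ck+\frac12I_0+\frac12\E\|\nabla U_S(u_S)\|_2^2\le Ck+\frac12I_0 .
\]
Thus $I_0\le Ck$, which is property (c). \qed

\section{Matching upper bounds}\label{app:upper}

Throughout this appendix, let $b:=\lfloor k/2\rfloor\ge k/3$ and $\bar v:=\sigma^2+1/b\le3v$. As in~\cite{CSS,HK}, we estimate the residual and the attribute vector from separate samples of attributes. As in~\cite{SST}, we bound the second moment of the gradient in terms of the risk itself.

\subsection{Proof of Theorem~\ref{thm:main}(b)}

To remove the logarithm, we sample attributes according to the current weights, as in prediction with limited advice~\cite{SBCA}, and run mirror descent with the hybrid entropy regularizer of Zimmert and Seldin~\cite{ZS}.

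Let $N=2d$ and $a=(x,-x)\in[-1,1]^N$. Each vector $q$ in the probability simplex of $\R^N$ defines a linear predictor $\ip qa$, and these are exactly the predictors with weights in the $\ell_1$ ball. Write $R(q)$ for the risk, and let $q^*$ be a minimizer. Define
\[
\Psi(q):=\sum_{i=1}^N\varphi(q_i),\qquad\varphi(t):=t\log t-\frac{4\sqrt N}b\sqrt t,\qquad\varphi''(t)=\frac1t+\frac{\sqrt N}{b\,t^{3/2}},
\]
and let $D_\Psi(q,q'):=\Psi(q)-\Psi(q')-\ip{\nabla\Psi(q')}{q-q'}$. We start from the uniform vector $q_1$, for which $D_\Psi(q^*,q_1)\le M:=\log N+4N/b$. On example $t$, the algorithm does the following.
\begin{enumerate}
\item[(a)] Draw $b$ independent indices $i_1,\dots,i_b$ from $q_t$, and set $r_t:=\frac1b\sum_{l}a_{i_l}-y$.
\item[(b)] Draw $b$ further independent indices from $q_t$, and let $n_i$ count the occurrences of $i$ among them. Set
\[
g_{t,i}:=2\,(r_ta_i+|r_t|)\,\frac{n_i}{b\,q_{t,i}}\ \ge0 .
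\]
\item[(c)] Let $q_{t+1}$ minimize $\eta\ip{g_t}q+D_\Psi(q,q_t)$ over the simplex.
\end{enumerate}
It reads at most $2b\le k$ attributes per example, and returns the average of $q_1,\dots,q_T$. All iterates are strictly positive, because $\varphi'(t)\to-\infty$ as $t\to0$.

Given the past, the mean of $g_t$ is $\nabla R(q_t)$ plus a multiple of the all-ones vector. By convexity, $\E R(q_t)-R^*\le\E\ip{g_t}{q_t-q^*}$. The optimality condition in step (c) gives
\[
\eta\ip{g_t}{q_t-q^*}\le D_\Psi(q^*,q_t)-D_\Psi(q^*,q_{t+1})+\big[\eta\ip{g_t}{q_t-q_{t+1}}-D_\Psi(q_{t+1},q_t)\big].
\]
The bracket is a sum over coordinates. A coordinate that increases contributes at most zero, since $g_{t,i}\ge0$. A coordinate that decreases contributes at most $\eta^2g_{t,i}^2/(2\varphi''(q_{t,i}))$, since $\varphi''$ is decreasing. Taking the expectation over step (b) alone, we have $\E g_{t,i}^2\le16r_t^2\,(1+1/(bq_{t,i}))$. The two terms of $\varphi''$ absorb the two terms of this bound:
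\[
\sum_{i=1}^N\frac{1+1/(bq_{t,i})}{\varphi''(q_{t,i})}\le\sum_{i=1}^Nq_{t,i}+\frac1{\sqrt N}\sum_{i=1}^N\sqrt{q_{t,i}}\le2 .
\]
Thus the bracket has expectation at most $16\eta^2\,\E r_t^2$. Also $\E r_t^2\le\E R(q_t)+1/b$, since the average in step (a) has conditional variance at most $1/b$. Summing over $t$, we see that $\Delta:=\frac1T\sum_t\E R(q_t)-R^*$ satisfies
\[
\Delta\le\frac M{\eta T}+16\eta\,(\Delta+\bar v).
\]
Choose $\eta=\eps/(64(\bar v+\eps))$ and $T=\lceil128M(\bar v+\eps)/\eps^2\rceil$. Then $\Delta\le3\eps/4+\Delta/4$, so that $\Delta\le\eps$. By convexity, the output has expected excess risk at most $\eps$. \qed

\subsection{Proof of Theorem~\ref{thm:cond}(b)}

We halve the excess risk repeatedly by restarting stochastic gradient descent, following~\cite{HKale}. Let $w^*$ minimize $R$ over the $\ell_1$ ball. First-order optimality gives $R(w)-R^*\ge\lambda\|w-w^*\|_2^2$ throughout the ball.

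Suppose that $w_1$ has expected excess risk at most $\Delta\le\bar v$. From $w_1$, run $T'$ steps of gradient descent with stepsize $\eta$ and Euclidean projection onto the ball. At $w_t$, form $r_t$ as in step (a) above, using any $q_t$ that represents $w_t$. Then draw $j_1,\dots,j_b$ independently and uniformly from $\{1,\dots,d\}$, and use the unbiased gradient estimate
\[
g_t:=2r_t\,\frac db\sum_{l=1}^bx_{j_l}e_{j_l}.
\]
With $G:=8d^2/b$, we have $\E\|g_t\|_2^2\le4(d+d^2/b)\,\E r_t^2\le G\,(\E R(w_t)+1/b)$. We sum the inequalities
\[
\|w_{t+1}-w^*\|_2^2\le\|w_t-w^*\|_2^2-2\eta\ip{g_t}{w_t-w^*}+\eta^2\|g_t\|_2^2
\]
and take expectations. The average expected excess risk $\Delta'$ of the iterates then satisfies
\[
\Delta'\le\frac\Delta{2\lambda\eta T'}+\frac{\eta G}2(\Delta'+\bar v).
\]
With $\eta=\Delta/(4G\bar v)$ and $T'=\lceil8G\bar v/(\lambda\Delta)\rceil$, this gives $\Delta'\le3\Delta/8+\Delta'/8$. The averaged iterate therefore has expected excess risk at most $\Delta/2$.

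To begin, use Theorem~\ref{thm:main}(b) to reach $\Delta_0:=c\lambda/d$, where $\eps\le\Delta_0\le1/d\le\bar v$. This takes at most $CM\bar v/\Delta_0^2\le CMd\bar v/(\lambda\eps)$ examples. Then halve the bound until it is at most $\eps$. The lengths of these phases grow geometrically, and they total at most $Cd^2\bar v/(b\lambda\eps)$. Adding the two counts proves the claim. \qed

\end{document}
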